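\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{Def}{Definition}[section]
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Rema}{Remark}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tl}{\tilde\ell}
\newcommand{\tL}{\tilde L}
\newcommand{\uL}{\underline L}

\title{Can a Best-of-Both-Worlds Algorithm Also Have\\ Optimal Regret Tails?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit algorithm is judged by its expected regret and by how rarely it fails badly. The best-of-both-worlds algorithm $1/2$-Tsallis-INF is order-optimal on the first count. However, Zhan, Han and Zhang showed that it loses the best arm for $t$ rounds with probability at least $t^{-2-o(1)}$, however small its learning-rate constant is. Is such fragility the price of adversarial robustness? We show that it is not, and we determine what reliability does cost. For every tail $e^{-\Lambda_T(x)}$ in a class ranging from polynomial to exponential, we give an anytime FTRL algorithm whose regret exceeds $x$ with probability $O(e^{-\Lambda_T(x)})$ on every stochastic instance. Its adversarial pseudo-regret is at most $18\sqrt{dT}$, and its expected stochastic regret is $O(\sum_i(\Lambda_T(\Delta_iT)+\log T)/\Delta_i)$. An instance-wise lower bound shows that, up to a universal factor and the Lai--Robbins term, no algorithm with this tail does better, even without an adversarial guarantee. The empirical best arm is wrong with probability $O(t^{-q})$ for any prescribed $q$ at logarithmic regret, and $e^{-\Omega(\sqrt t)}$ at the other end of the range. For small gaps we also find the leading constant: the exponent $q$ costs $(q/2+O(1))\sum_i\Delta_i^{-1}\log T$.
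\end{abstract}

\section{Introduction}

Most guarantees for multi-armed bandits concern the mean of the regret \citep{lai,ls}. A user sees only one run, so the probability of a bad run matters as well. It can be measured by the upper tail of the regret, or by the failure probability in best-arm identification (BAI). Both are governed by the event that the optimal arm looks poor early and is then neglected.

For stochastic bandits, much is known about how these probabilities trade off against the mean. Logarithmic regret allows only polynomial decay, and the exponent can be raised by paying a larger constant in the regret \citep{ams,bms,fg}. Polynomial regret buys stretched-exponential decay \citep{szz22,szz23}. The policies that attain these rates rely on confidence bounds for fixed means and have no adversarial guarantee.

Best-of-both-worlds (BOBW) algorithms have logarithmic regret in stochastic environments and near-minimax regret in adversarial ones. The standard example is $1/2$-Tsallis-INF \citep{zs}. For learning rate $\alpha/\sqrt t$ with $\alpha<1$, \citet{zhz26} proved that its BAI failure probability decays polynomially. They also proved a lower bound $\Omega(t^{-2-\varepsilon})$ whenever the optimal mean loss is positive. On the event they construct, the optimal arm is played $O(\log t)$ times, so the regret is linear. Decreasing $\alpha$ raises the regret at least like $\alpha^{-2}\log t$ \citep{zhz25}, yet the exponent never passes $2$. This leads to our question: can an algorithm with minimax adversarial regret be as reliable, for its expected regret, as the best purely stochastic algorithm?

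The usual way to control the tail of an adversarial algorithm is to prove a high-probability bound against every adversary. That route is closed at logarithmic regret, because such a bound forces stochastic regret of order about $\log^2T$ \citep{ac}. The analysis must therefore use some feature of stochastic environments. Our main tail bound uses only one: the regret against the optimal arm is never negative.

\subsection{Contributions}

We give a Follow-The-Regularized-Leader (FTRL) algorithm that takes a desired tail $e^{-\Lambda_T(x)}$ as its input. It meets this tail at all horizons and thresholds, and its adversarial pseudo-regret is at most $18\sqrt{dT}$ for every target (Theorem~\ref{thm:main}). Up to the Lai--Robbins term, its expected stochastic regret has order
\[
\sum_{i\ne i_*}\frac{\Lambda_T(\Delta_iT)}{\Delta_i},
\]
which is necessary for any algorithm with that tail (Theorem~\ref{thm:lower}). Thus adversarial robustness costs at most a universal factor along the whole trade-off. The algorithm uses no horizon, restart, stationarity test or uniform mixing.

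For the recommendation rule studied by \citet{zhz26}, we obtain every polynomial rate at logarithmic regret, and faster rates up to $e^{-\Omega(\sqrt t)}$ at larger regret (Theorem~\ref{thm:bai}). Finally, changing only the estimator of $1/2$-Tsallis-INF attains any exponent $q$ with a regret constant that is optimal, for small gaps, up to an additive absolute constant (Theorem~\ref{thm:sharp}).

\subsection{Related Works}

Regret tails of stochastic policies were studied by \citet{ams}, \citet{sa} and \citet{fg}. The closest work is that of \citet{szz22,szz23}, who determine how the polynomial orders in $T$ of the expected regret constrain the tail. We treat general tail shapes with universal constants, instance by instance, and add the adversarial guarantee. The corresponding trade-off for BAI is studied by \citet{bms} and \citet{zct}.

The test-based BOBW algorithms of \citet{bs} and \citet{ac} have high-probability guarantees for a given horizon and confidence level, but exceed the minimax adversarial rate by at least logarithmic factors. For unmodified Tsallis-INF, \citet{zhz25} bound the last iterate and \citet{rh} find the exact asymptotic mean regret with two arms.

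Several of our tools are borrowed. Implicit exploration and its exponential inequality are due to \citet{knvm} and \citet{neu}. Biased estimators were combined with INF by \citet{ab}, and \citet{zhang} uses implicit exploration with the Tsallis entropy for first-order BOBW bounds. Our bounds on the mean use the self-bounding argument of \citet{zs}. Cancelling the variance of the comparator's estimate with a term produced by the algorithm is an idea found in \citet{llwz} and \citet{zl}. Our Lyapunov function generalizes that of \citet{zhz26}. The new ingredients are a concave exponent applied to the sum of the regret and the FTRL potential, and a regularizer and bias derived jointly from that exponent.

\paragraph{Organization}
Section~\ref{sec:pre} defines the problem and the algorithm, and Section~\ref{sec:main} states the results. Section~\ref{sec:lya} derives the Lyapunov function. Section~\ref{sec:up} outlines the upper bounds, whose full proofs are in the appendices. Section~\ref{sec:low} proves the lower bound, and Section~\ref{sec:end} concludes.

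\section{Preliminaries}\label{sec:pre}

\subsection{The Problem Setting and Notation}

There are $d\ge2$ arms. In round $t$ the environment chooses $\ell_t\in[0,1]^d$, and the learner draws $I_t\sim p_t$ and observes $\ell_{t,I_t}$. Let $\mathcal F_t$ contain everything up to the end of round $t$, and write $\E_t=\E[\,\cdot\mid\mathcal F_t]$. The loss vector may depend on the past, but $\ell_t$ and $I_t$ are independent given $\mathcal F_{t-1}$. Put $\mu_{t,i}=\E_{t-1}\ell_{t,i}$. The pseudo-regret is
\[
\overline R_T=\max_j\E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,j}).
\]

In a \emph{stochastic instance} the loss vectors are i.i.d.\ with means $\mu_i$. Fix an optimal arm $i_*$ and let $\Delta_i=\mu_i-\mu_{i_*}$. We study the random variable
\[
R_T=\sum_{t=1}^T\Delta_{I_t},
\]
whose mean is $\overline R_T$. When $i_*$ is unique, let $\Delta=\min_{i\ne i_*}\Delta_i$ and $H=\sum_{i\ne i_*}1/\Delta_i$.

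We specify a desired tail through its hazard rate.

\begin{Def}
A \emph{tail target} is a sequence of functions $\lambda_t:[0,\infty)\to[0,1/\sqrt{dt}]$ such that
\begin{enumerate}
\item[(T1)] $\lambda_t(x)$ is nonincreasing in $x$ and in $t$;
\item[(T2)] $\sqrt t\,\lambda_t(z\sqrt t)$ is nondecreasing in $t$ for every $z\ge0$.
\end{enumerate}
We write $\Lambda_t(x)=\int_0^x\lambda_t(w)\,dw$.
\end{Def}

Monotonicity in $x$ makes $\Lambda_t$ concave, and monotonicity in $t$ reflects that $R_t$ only grows. Condition (T2) says that the demand on the normalized regret $R_t/\sqrt t$ does not weaken with time. The cap $1/\sqrt{dt}$ gives $\Lambda_t(x)\le x/\sqrt{dt}$, which minimax regret forces up to constants (Theorem~\ref{thm:lower}(2)).

\textbf{Notation}\quad We write $C$ for a universal constant and $C_q$ for one that depends only on $q$; both may vary between occurrences. The probability simplex is $\mathcal P$, its vertices are $e_i$, and $\kl$ is the Bernoulli relative entropy.

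\subsection{FTRL Policy}

Given loss estimates $\tl_t$ and concave functions $h_t$ on $[0,\infty)$, FTRL plays
\begin{equation}\label{ftrl}
p_t=\arg\min_{p\in\mathcal P}\Big\{\ip{p,\tL_t}-\sum_ih_t(p_i)\Big\},\qquad \tL_t=\sum_{s<t}\tl_s .
\end{equation}
Let $\uL_{t,i}=\tL_{t,i}-\min_k\tL_{t,k}$. Following \citet{zhz26}, the empirical best arm is $i_t^*\in\arg\min_i\tL_{t,i}$, and $\Err_t=\P(i_t^*\ne i_*)$.

A tail target determines the functions
\begin{equation}\label{g}
g_t(p)=\inf_{x\ge0}\Big\{\lambda_t(x)+\frac{px}t\Big\},\qquad p\ge0 .
\end{equation}
They are continuous, concave and nondecreasing, with values in $[0,1/\sqrt{dt}]$.

\paragraph{Algorithm 1.} Run \eqref{ftrl} with
\[
h_t(p)=4\sqrt{tp}+2\sum_{s=1}^tg_s(p),\qquad
\tl_{t,i}=\frac{\ell_{t,i}\1\{I_t=i\}}{p_{t,i}+\gamma_{t,i}},\qquad \gamma_{t,i}=g_t(p_{t,i}).
\]
For $\lambda\equiv0$ this is $1/2$-Tsallis-INF with learning rate $1/\sqrt t$.

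\section{Main Results}\label{sec:main}

\subsection{Upper Bounds}

\begin{Thm}\label{thm:main}
For every tail target and every $T\ge1$, Algorithm 1 satisfies the following.
\begin{enumerate}
\item[(1)] In every environment, $\overline R_T\le18\sqrt{dT}$.
\item[(2)] On every stochastic instance and for every $x\ge0$,
\[
\P(R_T\ge x)\le\exp\big(\Lambda_T(26\sqrt{dT})-\Lambda_T(x)\big)\le e^{26-\Lambda_T(x)}.
\]
\item[(3)] On every stochastic instance with a unique optimal arm,
\[
\E R_T\le B_T:=\sum_{i\ne i_*}\frac{144\,\Lambda_T(\Delta_iT/2)+72\log(eT)}{\Delta_i}.
\]
\end{enumerate}
\end{Thm}

If the most played arm at time $t$ is suboptimal, then $R_t\ge\Delta t/2$. Item (2) therefore already gives a BAI guarantee. The next theorem covers the empirical best arm, and gives a gap-dependent regret tail that holds at all horizons at once.

\begin{Thm}\label{thm:bai}
Run Algorithm 1 on a stochastic instance with a unique optimal arm. For every integer $n\ge1$, except on an event of probability at most
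\[
e^{26-\Lambda_n(\Delta n/20)}+Cd\exp\Big(-\frac{\Delta}{400}\sqrt{\frac nd}\Big),
\]
we have $i_t^*=i_*$ for all $t\ge n$, and $R_T\le4B_T+\Delta n$ for all $T\ge1$.
\end{Thm}

For $n\ge Cd\log^2(d)/\Delta^2$, this probability is at most $Ce^{-\Lambda_n(\Delta n/800)}$. The table lists three targets, with $q\ge1$ and $0<\beta\le1/2$. Its last column is for a fixed instance.

\begin{center}\small
\begin{tabular}{llll}
\toprule
$\lambda_t(x)$ & bound on $\P(R_T\ge x)$ & $\E R_T$ & $\Err_t$\\
\midrule
$\min\{(dt)^{-1/2},2q/x\}$ & $(26q\sqrt{dT}/x)^{2q}$ & $O(qH\log T)$ & $O(t^{-q})$\\[2pt]
$\min\{(dt)^{-1/2},x^{\beta-1}\}$ & $e^{26-\min\{x/\sqrt{dT},\,x^\beta\}}$ & $O\big(H\log T+\frac{T^\beta}{\beta}\sum_{i\ne i_*}\Delta_i^{\beta-1}\big)$ & $e^{-\Omega(t^\beta)}$\\[2pt]
$(dt)^{-1/2}$ & $e^{26-x/\sqrt{dT}}$ & $O(\sqrt{dT})$ & $e^{-\Omega(\sqrt t)}$\\
\bottomrule
\end{tabular}
\end{center}

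In the first row, $g_t(p)=\min\{(dt)^{-1/2},\sqrt{8qp/t}\}$, and the leading term of the bound on $\Err_t$ is $(Cq^2d/(\Delta^2t))^q$. The bound of \citet{zhz26} for the unmodified algorithm has order $(d^3\log^2(d)/(\Delta^4t))^q$ and requires $q<2$. The last row is Tsallis-INF with ordinary implicit exploration, whose exponential regret tail follows from known arguments \citep{neu}.

For polynomial tails we can also identify the leading constant.

\paragraph{Algorithm 2.} Given $q\ge1$, let $\kappa=q/2+9$ and run \eqref{ftrl} with
\[
h_t(p)=2\sqrt{\kappa tp},\qquad
\tl_{t,i}=\frac{(\ell_{t,i}-\frac12)\1\{I_t=i\}-\kappa/t}{p_{t,i}+\kappa/t}.
\]
This is $1/2$-Tsallis-INF with $\alpha=2/\sqrt\kappa$ and a different estimator.

\begin{Thm}\label{thm:sharp}
For every $T\ge1$, Algorithm 2 has $\overline R_T\le6\sqrt{\kappa dT}$ in every environment, and $\E R_T^{2q}\le C_q(dT)^q$ on every stochastic instance. If the optimal arm is unique, then also
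\[
\E R_T\le\Big[\Big(\frac q2+14\Big)H+(3q+54)d\Big](5+\log T).
\]
\end{Thm}

By Markov's inequality, $\P(R_T\ge\varepsilon T)=O(T^{-q})$ for every $\varepsilon>0$, and the most played arm is wrong with probability $O(T^{-q})$.

\subsection{Lower Bound}

The following bound applies to every algorithm, including those that know $T$ and have no adversarial guarantee.

\begin{Thm}\label{thm:lower}
Fix an algorithm and consider instances with independent Bernoulli arms and a unique optimal arm. Let $\delta_T(x)$ be the supremum of $\P(R_T\ge x)$ over these instances.
\begin{enumerate}
\item[(1)] If $\delta_T(x)\le Ke^{-\Lambda_T(x)}$ for all $x$, then on every instance with means in $[1/2,3/4]$,
\[
\E R_T\ge\sum_{i\ne i_*}\frac{\big(\Lambda_T(\Delta_iT/2)-\log(4K)\big)^+}{22\Delta_i}.
\]
\item[(2)] If $\E R_T\le K\sqrt{dT}$ on every instance, then $\delta_T(x)\ge\frac14e^{-88Kx/\sqrt{dT}}$ for $0<x\le T/8$.
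\item[(3)] If $\delta_T(\varepsilon T)=O(T^{-q})$ for every $\varepsilon>0$, then on every instance with $\mu_{i_*}=1/2$,
\[
\liminf_{T\to\infty}\frac{\E R_T}{\log T}\ge\frac q2(H-d).
\]
\end{enumerate}
\end{Thm}

Item (1) matches $B_T$ up to a universal factor and an additive $O(H\log(eT))$. For every row of the table, the additive term is absorbed once $T$ is large. Item (3) shows that, as $H/d\to\infty$, the coefficient $q/2+14$ in Theorem~\ref{thm:sharp} cannot be lowered below $q/2$.

\begin{Rema}
The proofs of the stochastic upper bounds use only that $\mu_{t,i}-\mu_{t,i_*}=\Delta_i$ for all $t$. They hold unchanged in the stochastically constrained regime, where an adversary moves the means but preserves the gaps.
\end{Rema}

\section{Construction of the Lyapunov Function}\label{sec:lya}

\subsection{Toy Model}

This subsection is heuristic and is not used in the proofs. Take two arms, and suppose that the estimated loss of the optimal arm exceeds that of the other by $Z$. We call $Z$ the \emph{depth} of the arm. Tsallis-INF plays it with probability $p\approx t/Z^2$, and one importance-weighted observation increases $Z$ by about $Z^2/t$. \citet[Section 4.3]{zhz26} show that these jumps rule out Lyapunov functions $t^{-\theta}(Z+\Delta t)^m$ with $m>2$. We modify their construction in three steps.

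First, $\Delta t$ is the regret collected while the optimal arm is neglected. So $W=Z+\Delta t$ can be read as depth plus regret. This sum is meaningful for any gaps and has almost no upward drift.

Second, adding $\gamma$ to the denominator of the estimator controls the exponential moments of its increments up to order $2\gamma$. For $e^{\Lambda(W)}$ to be a supermartingale, we therefore need $2\gamma\ge\lambda(W)$. The learner does not know $W$. However, $W\ge Z$ because the regret is nonnegative, so $2\gamma\ge\lambda(Z)$ suffices.

Third, this bias costs about $\gamma$ in regret per arm and round. The cost is $\lambda_t(\Delta_it)$, which matches the lower bound, if an arm with gap $\Delta_i$ sinks to depth about $\Delta_it$. But its descent stops when the bias $\gamma/p$ reaches $\Delta_i$. We therefore want $\gamma/p\approx Z/t$, and this is a condition on the regularizer. Definition \eqref{g} serves both purposes. If its infimum is attained at $x$, then $g_t$ has slope $x/t$ and value at least $\lambda_t(x)$.

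\subsection{Explicit Form of the Lyapunov Function}

For many arms we replace the depth by the FTRL potential. Fix a comparator arm $j$, put $h_0=0$, and define
\begin{equation}\label{Y}
Y_t=\max_{p\in\mathcal P}\big\{\ip{e_j-p,\tL_{t+1}}+\Omega_t(p)\big\},\qquad
\Omega_t(p)=\sum_ih_t(p_i)-h_t(1)-(d-1)h_t(0).
\end{equation}
On stochastic instances we always take $j=i_*$.

\begin{Thm}\label{thm:lya}
Run Algorithm 1 on a stochastic instance, fix $T$, and let
\[
W_t=R_t+Y_t+6\sqrt{dT}+10\sum_{s=t+1}^T\sqrt{d/s}.
\]
Then $\exp(\Lambda_T(W_t))$, $0\le t\le T$, is a supermartingale.
\end{Thm}

Since $W_0\le26\sqrt{dT}$ and $W_T\ge R_T+Y_T$, Markov's inequality gives
\begin{equation}\label{tail}
\P(R_T+Y_T\ge x)\le\exp\big(\Lambda_T(26\sqrt{dT})-\Lambda_T(x)\big)\le e^{26-\Lambda_T(x)}.
\end{equation}
As $Y_T\ge0$ by Lemma~\ref{lem:ftrl} below, this implies Theorem~\ref{thm:main}(2).

\section{Proof Sketch of the Upper Bounds}\label{sec:up}

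The proofs rest on two deterministic lemmas, which are proved in Appendix~\ref{app:facts}. The first is the standard one-step analysis of FTRL. It covers both algorithms, with $\kappa=4$ for Algorithm 1.

\begin{Lem}\label{lem:ftrl}
For every $t\ge1$ the following hold.
\begin{enumerate}
\item[(1)] All $p_{t,i}$ are positive. There are supergradients $Z_{t,i}$ of $h_t$ at $p_{t,i}$ such that $Z_{t,i}-\tL_{t,i}$ does not depend on $i$.
\item[(2)] $Y_0=0$ and $Y_{t-1}\ge\uL_{t,j}\ge0$.
\item[(3)] With $P_t=\sum_{i\ne j}(h_t-h_{t-1})(p_{t,i})$, there is an $\mathcal F_t$-measurable $S_t\ge0$ such that
\[
Y_t-Y_{t-1}\le P_t+S_t+\tl_{t,j}-\ip{p_t,\tl_t}.
\]
If $\tl_t\ge0$, then $S_t\le\ip{p_t,\tl_t}$. If $c$ satisfies $\sqrt{p_{t,i}}\,(\tl_{t,i}-c)\ge-\sqrt{\kappa t}/2$ for all $i$, then
\begin{equation}\label{stab}
S_t\le\frac2{\sqrt{\kappa t}}\sum_ip_{t,i}^{3/2}(\tl_{t,i}-c)^2 .
\end{equation}
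\end{enumerate}
\end{Lem}

The number $Z_{t,i}$ is the precise version of the depth. The second lemma says that every arm receives the implicit exploration that its depth requires.

\begin{Lem}\label{lem:depth}
Algorithm 1 satisfies, for all $t$ and $i$,
\[
2\sqrt{t/p_{t,i}}\le Z_{t,i}\le\uL_{t,i}+6\sqrt{dt}
\qquad\text{and}\qquad
2\gamma_{t,i}\ge\lambda_t(Z_{t,i}).
\]
\end{Lem}

Taking expectations in Lemma~\ref{lem:ftrl}(3) gives the bounds on the mean. For Theorem~\ref{thm:lya}, the lemmas give $Z_{t,i_*}\le W_{t-1}$. The slope of $\Lambda_T$ at $W_{t-1}$ is therefore at most $2\gamma_{t,i_*}$, and concavity reduces the claim to one exponential moment (Appendix~\ref{app:main}).

For Theorem~\ref{thm:bai}, small regret at time $n$ implies that the optimal arm led at some time in $[n/4,n/2]$. To fall far behind again, it must cross a region of width $\sqrt{dt}$ against drift $\Delta$, with variance $O(d)$ per round. This has probability about $e^{-\Omega(\Delta\sqrt{t/d})}$ (Appendix~\ref{app:bai}).

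For Theorem~\ref{thm:sharp}, the bias is only large enough to cancel the third-order term of the exponential moment. The remaining variance term is the one in the diffusion toy model of \citet{zhz26}, for centered losses (Appendix~\ref{app:sharp}).

\section{Proof of the Lower Bound}\label{sec:low}

We use the standard change of measure. Let $N_i$ be the number of plays of arm $i\ne i_*$ up to time $T$. Take $0<\varepsilon\le\Delta_i$ with $\varepsilon<\mu_{i_*}$, and let $\P'$ be the law obtained by changing $\mu_i$ to $\mu_{i_*}-\varepsilon$. The Bretagnolle--Huber inequality and the divergence decomposition \citep[Theorem 14.2 and Lemma 15.1]{ls} give, for every event $A$ observable by time $T$,
\[
\P(A)+\P'(A^c)\ge\tfrac12\exp\big(-\E N_i\cdot\kl(\mu_i,\mu_{i_*}-\varepsilon)\big).
\]
Let $A=\{N_i\ge T/2\}$. The regret is at least $\varepsilon T/2$ on $A$ under $\P$, and also on $A^c$ under $\P'$. Hence
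\begin{equation}\label{low}
\E N_i\ge\frac{1}{\kl(\mu_i,\mu_{i_*}-\varepsilon)}\log\frac1{4\delta_T(\varepsilon T/2)}.
\end{equation}

For item (1), take $\varepsilon=\Delta_i$. Then $\mu_{i_*}-\varepsilon\in[1/4,3/4]$, so the inequality $\kl(a,b)\le(a-b)^2/(b(1-b))$ bounds the divergence by $22\Delta_i^2$. Multiply \eqref{low} by $\Delta_i$, use $\E N_i\ge0$, and sum over $i$.

For item (2), take $\mu_{i_*}=1/2$ and all gaps equal to $\varepsilon=2x/T\le1/4$. The same calculation gives
\[
\log\frac1{4\delta_T(x)}\le\frac{22\varepsilon K\sqrt{dT}}{d-1}\le\frac{88Kx}{\sqrt{dT}}.
\]

For item (3), let $T\to\infty$ and then $\varepsilon\to0$ in \eqref{low}. This gives $\liminf\E N_i/\log T\ge q/\kl(\mu_i,1/2)$. For $0<u\le1/2$,
\[
\kl(\tfrac12+u,\tfrac12)=\sum_{k\ge1}\frac{(2u)^{2k}}{2k(2k-1)}\le2u^2+4u^4 .
\]
Thus $\Delta_i/\kl(\mu_i,1/2)\ge1/(2\Delta_i)-1/2$, and summing over $i$ completes the proof. \qed

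\medskip
The argument also applies to BAI. Take $\varepsilon\le\Delta$ and let $A$ be the event that arm $i$ is recommended. Then \eqref{low} holds with $\delta_T(\varepsilon T/2)$ replaced by the largest failure probability over instances with minimum gap at least $\varepsilon$. In particular, the cost in item (3) is also necessary for failure probability $O(T^{-q})$, whatever the recommendation rule.

\section{Concluding Remarks}\label{sec:end}

The exponent $2$ found by \citet{zhz26} is not a limitation of BOBW algorithms in general. With a matched regularizer and bias, FTRL keeps minimax adversarial regret and meets any tail target at the optimal order of expected regret. Our leading constant is sharp only for polynomial tails and small gaps, and only up to an additive constant. Exact constants for other targets remain open. It would also be interesting to carry the construction to semi-bandits and Markov decision processes, where the regret against an optimal decision is again nonnegative.

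\appendix

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:lya}}\label{app:main}

In Appendices~\ref{app:main}--\ref{app:sharp} we drop $t$ from $p_{t,i}$, $\gamma_{t,i}$ and $\tl_{t,i}$ when the round is fixed, and we write
\[
r_t=\sum_ip_i(\mu_{t,i}-\mu_{t,j}).
\]
By induction on $t$, each $p_{t,i}$ has a deterministic positive lower bound, so all expectations at a fixed time are finite. We repeatedly use $e^y\le1+y+y^2$ for $y\le1$.

\paragraph{One-step means.}
Since $\E_{t-1}\tl_i=\mu_{t,i}p_i/(p_i+\gamma_i)$, we have
\begin{equation}\label{bias}
\mu_{t,i}-\gamma_i/p_i\le\E_{t-1}\tl_i\le\mu_{t,i}.
\end{equation}
The shift $c=\ip{p,\tl}\in[0,1]$ is allowed in \eqref{stab}. The quantity $|\tl_i-c|$ is at most $(1-p_i)/p_i$ if $I_t=i$, and at most $1$ otherwise. Its conditional second moment is thus at most $(1-p_i)/p_i$. Using also $1-p_j\le\sum_{i\ne j}\sqrt{p_i}$, we get
\begin{equation}\label{ES}
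\E_{t-1}S_t\le\frac1{\sqrt t}\sum_i\sqrt{p_i}(1-p_i)\le2\sum_{i\ne j}\sqrt{p_i/t}\le2\sqrt{d/t}.
\end{equation}
Because $\sqrt t-\sqrt{t-1}\le1/\sqrt t$ and $\gamma_i\le1/\sqrt{dt}$,
\begin{equation}\label{pen}
P_t\le\sum_{i\ne j}\big(4\sqrt{p_i/t}+2\gamma_i\big)\le6\sqrt{d/t}.
\end{equation}
Write $\tl_j-\ip{p,\tl}=\sum_{i\ne j}p_i(\tl_j-\tl_i)$. Then \eqref{bias}--\eqref{pen} give
\begin{equation}\label{drift}
P_t+\E_{t-1}\big[S_t+\tl_j-\ip{p,\tl}\big]\le c_t-r_t,\qquad
c_t:=\sum_{i\ne j}\big(6\sqrt{p_i/t}+3\gamma_i\big).
\end{equation}
Lemma~\ref{lem:ftrl}(2) and (3) now yield $\E\sum_{t\le T}r_t\le\E\sum_{t\le T}c_t$.

\paragraph{Proof of item (1).}
For every comparator $j$ we have $c_t\le9\sqrt{d/t}$. The sum over $t\le T$ is at most $18\sqrt{dT}$.

\paragraph{Proof of item (3).}
Take $j=i_*$. We have $6\sqrt{p_i/t}\le\Delta_ip_i/4+36/(\Delta_it)$. Choosing $x=\Delta_it/12$ in \eqref{g} gives $3\gamma_i\le\Delta_ip_i/4+3\lambda_t(\Delta_it/12)$. Therefore
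\begin{equation}\label{self}
c_t\le\frac{r_t}2+b_t,\qquad
b_t:=\sum_{i\ne i_*}\Big(\frac{36}{\Delta_it}+3\lambda_t(\Delta_it/12)\Big),
\end{equation}
and so $\E R_T\le2\sum_{t\le T}b_t$.

For $\varepsilon>0$ and $t\le T$, condition (T2) with $z=\varepsilon\sqrt t$ gives $\lambda_t(\varepsilon t)\le\sqrt{T/t}\,\lambda_T(\varepsilon\sqrt{tT})$. The right side is nonincreasing in real $t$, so
\[
\sum_{t=1}^T\lambda_t(\varepsilon t)\le\int_0^T\sqrt{T/t}\;\lambda_T(\varepsilon\sqrt{tT})\,dt=\frac2\varepsilon\Lambda_T(\varepsilon T).
\]
Taking $\varepsilon=\Delta_i/12$ and using the monotonicity of $\Lambda_T$, we conclude that
\begin{equation}\label{budget}
2\sum_{t\le T}b_t\le B_T .
\end{equation}

\paragraph{Proof of Theorem \ref{thm:lya} and item (2).}
Fix $1\le t\le T$ and let $\theta=\lambda_T(W_{t-1})$, which is $\mathcal F_{t-1}$-measurable. Since $R_{t-1}\ge0$, Lemmas~\ref{lem:ftrl}(2) and~\ref{lem:depth} give
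\[
Z_{t,i_*}\le Y_{t-1}+6\sqrt{dt}\le W_{t-1}.
\]
By (T1) and Lemma~\ref{lem:depth}, $\theta\le\lambda_t(Z_{t,i_*})\le2\gamma_{i_*}$. Also $\theta\le1/\sqrt{dt}$.

Let $\hat\ell=\ell_{t,i_*}\1\{I_t=i_*\}/p_{i_*}$ be the unbiased estimate. As in \citet{neu}, the inequality $y/(1+y/2)\le\log(1+y)$ for $y\ge0$ gives
\[
\theta\tl_{i_*}\le\frac{\theta\hat\ell}{1+\theta\hat\ell/2}\le\log(1+\theta\hat\ell).
\]
Put $\xi=S_t-\ip{p,\tl}+\Delta_{I_t}$. Since $0\le S_t\le\ip{p,\tl}\le1$, we have $|\xi|\le1$, and $\xi\le0$ whenever $\hat\ell>0$. Hence
\[
e^{\theta(\tl_{i_*}+\xi)}\le(1+\theta\hat\ell)e^{\theta\xi}\le e^{\theta\xi}+\theta\hat\ell\le1+\theta(\xi+\hat\ell)+\theta^2 .
\]
By \eqref{bias} and \eqref{ES}, $\E_{t-1}[\xi+\hat\ell]\le\E_{t-1}S_t+\sum_i\gamma_i\le3\sqrt{d/t}$. It follows that
\[
\E_{t-1}e^{\theta(\tl_{i_*}+\xi)}\le\exp\big(4\theta\sqrt{d/t}\big).
\]
By Lemma~\ref{lem:ftrl}(3) and \eqref{pen}, $W_t-W_{t-1}\le\tl_{i_*}+\xi-4\sqrt{d/t}$. Thus $\E_{t-1}e^{\theta(W_t-W_{t-1})}\le1$. Finally, concavity gives
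\[
\Lambda_T(W_t)\le\Lambda_T(W_{t-1})+\theta(W_t-W_{t-1}),
\]
which proves the supermartingale property. Item (2) follows from \eqref{tail}. \qed

\section{Proof of Theorem \ref{thm:bai}}\label{app:bai}

Set
\[
\theta=\frac\Delta{200d},\qquad \eta=\frac{\theta\Delta}2,\qquad a_t=\theta\sqrt{dt}.
\]
Then $\theta^2d=\eta/100$ and $\eta t=100a_t^2$. The second term in the theorem is $Cde^{-a_n/2}$, so by enlarging $C$ we may assume $a_n\ge4$. For $t\ge n/4$ we then have $a_t\ge a_n/2\ge2$ and $\gamma_{t,i}\le1/\sqrt{dt}\le\theta$.

Call round $t$ \emph{safe} if $\uL_{t,i_*}\le2\sqrt{dt}$. Let $\sigma$ be the first round $t\ge n/4$ with $\uL_{t,i_*}=0$, and let $\tau$ be the first round $t\ge\sigma$ that is not safe. Define
\[
U_t=\sum_{i\ne i_*}\exp\big(\theta(\tL_{t,i_*}-\tL_{t,i})\big).
\]
The variable $U_t$ and the events $\{\sigma=t\}$ and $\{\tau=t\}$ are $\mathcal F_{t-1}$-measurable. If $U_t<1$, then $i_t^*=i_*$.

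\paragraph{Step 1: the optimal arm takes the lead.}
By \eqref{tail}, except with probability $e^{26-\Lambda_n(\Delta n/20)}$,
\begin{equation}\label{good}
R_n+Y_n<\Delta n/20 .
\end{equation}
If $\uL_{t,i_*}>0$, then some arm $k$ has $Z_{t,k}<Z_{t,i_*}$. By concavity $p_{t,k}\ge p_{t,i_*}$, so $p_{t,i_*}\le1/2$. The interval $[n/4,n/2]$ contains at least $n/5$ rounds. Thus, if $\sigma>n/2$ and \eqref{good} holds,
\[
\sum_{n/4\le t\le n/2}\big(\1\{I_t\ne i_*\}-(1-p_{t,i_*})\big)\le\frac n{20}-\frac n{10}.
\]
By the Azuma--Hoeffding inequality, this has probability at most $e^{-n/800}\le e^{-a_n/2}$.

\paragraph{Step 2: contraction in safe rounds.}
Let $t\ge n/4$ be safe, fix $i\ne i_*$, and put $y=(\tL_{t,i}-\tL_{t,i_*})^+/\sqrt{dt}$. Lemma~\ref{lem:depth} gives
\[
1/p_{i_*}\le16d,\qquad 1/p_i\le d(4+y/2)^2\le d(32+y^2/2).
\]
In particular $\theta\tl_{i_*}\le1$. Using \eqref{bias}, $\gamma_i\le\theta$ and $\tl_i\tl_{i_*}=0$, we obtain
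\begin{align*}
\E_{t-1}e^{\theta(\tl_{i_*}-\tl_i)}
&\le1-\theta\Delta+\theta^2\Big(\frac1{p_{i_*}}+\frac2{p_i}\Big)\\
&\le1-2\eta+\frac{\eta(80+y^2)}{100}
\le1-\eta+\eta y^2\1\{y>1\}.
\end{align*}
For $y>1$, the $i$-th term of $U_t$ is $e^{-a_ty}$, and $y^2e^{-a_ty}\le e^{-a_t}$ because $a_t\ge2$. Summing over $i$ gives
\begin{equation}\label{contract}
\E_{t-1}U_{t+1}\le(1-\eta)U_t+\eta de^{-a_t}.
\end{equation}

\paragraph{Step 3: the lead is kept.}
Let $Q_t=\sum_{s\ge t}\eta de^{-a_s}$. Comparison with an integral gives
\[
Q_t\le\eta de^{-a_t}+200d\int_{a_t}^\infty ae^{-a}\,da\le Cde^{-a_t/2}.
\]
By \eqref{contract}, the process $U_t+Q_t$, started at $\sigma$ and stopped at $\tau$, is a nonnegative supermartingale. Its initial value is at most $Cd$. If $\tau<\infty$, then $U_\tau\ge e^{2a_\tau}\ge e^{a_n}$. The maximal inequality therefore gives
\[
\P(\sigma\le n/2,\ \tau<\infty)\le Cde^{-a_n}.
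\]
Next, condition on the value of $\sigma$ and iterate \eqref{contract}, starting from $U_\sigma\le d$. This gives
\[
\E\big[U_n\1\{\sigma\le n/2,\ \tau\ge n\}\big]\le de^{-\eta n/2}+de^{-a_n/2}\le2de^{-a_n/2}.
\]
Applying the maximal inequality from round $n$ onward yields
\[
\P\Big(\sigma\le n/2,\ \tau=\infty,\ U_t\ge1\text{ for some }t\ge n\Big)\le2de^{-a_n/2}+Q_n .
\]
Together with Step 1, this shows that outside an event of the stated probability, \eqref{good} holds and $i_t^*=i_*$ for all $t\ge n$. In particular, all these rounds are safe.

\paragraph{Step 4: the regret after round $n$.}
In a safe round let $V=\tl_{i_*}-\ip{p,\tl}+\Delta_{I_t}/4$. If $I_t=i_*$, then $0\le V\le(1-p_{i_*})/p_{i_*}$. Otherwise $|V|\le1$. Hence
\[
\E_{t-1}V^2\le(1-p_{i_*})/p_{i_*}\le16d\,r_t/\Delta .
\]
Moreover, $\E_{t-1}S_t^2\le\E_{t-1}S_t\le c_t$ and $\theta(S_t+V)\le1$. By \eqref{drift} and \eqref{self},
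\begin{align*}
\frac1\theta\log\E_{t-1}e^{\theta(Y_t-Y_{t-1}+\Delta_{I_t}/4)}
&\le c_t-\tfrac34r_t+\theta\big(2c_t+32d\,r_t/\Delta\big)\\
&\le1.01c_t-0.59r_t\le2b_t .
\end{align*}
Thus $\exp\big(\theta(Y_t+R_t/4-2\sum_{s\le t}b_s)\big)$, $t\ge n$, is a supermartingale when stopped just before the first unsafe round after $n$. It ever exceeds $e^{\theta\Delta n/8}$ times its initial value with probability at most $e^{-\theta\Delta n/8}=e^{-25a_n^2}$.

Outside this event and those already excluded, \eqref{budget} and \eqref{good} give, for all $T\ge n$,
\[
R_T\le4B_T+4Y_n+R_n+\Delta n/2\le4B_T+\Delta n .
\]
For $T<n$ the bound follows directly from \eqref{good}. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Fix $t$ and write $\gamma=\kappa/t$, $A=\sqrt{\kappa t}\ge3$ and $m_i=\mu_{t,i}-1/2$. Decompose $\tl_i=v_i-u_i$, where
\[
v_i=\frac{(\ell_{t,i}-1/2)\1\{I_t=i\}}{p_i+\gamma},\qquad u_i=\frac\gamma{p_i+\gamma}.
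\]
Let $\bar u=\sum_ip_iu_i$. Since $p_iu_i\le\min\{\gamma,\sqrt{p_i\gamma}/2\}$, we have $\bar u\le\min\{d\gamma,\sqrt{d\gamma}/2\}$. The identity $\E_{t-1}\tl_i=m_i-(1+m_i)u_i$ gives
\begin{equation}\label{bias2}
m_i-\tfrac32u_i\le\E_{t-1}\tl_i\le m_i-\tfrac12u_i .
\end{equation}

\paragraph{Stability.}
Take $c=\ip{p,v}\in[-1/2,1/2]$. For $i\ne I_t$ we have $|\tl_i-c|\le3/2\le A/2$. For $i=I_t$,
\[
\sqrt{p_i}\,|\tl_i-c|\le\frac1{4\sqrt\gamma}+1=\frac A{4\kappa}+1\le\frac A2 .
\]
So \eqref{stab} applies, and the same two bounds give $S_t\le\sum_ip_i|\tl_i-c|\le2$. As in Appendix~\ref{app:main}, $\E_{t-1}(v_i-c)^2\le(1-p_i)/(4p_i)$. Using $(\tl_i-c)^2\le2(v_i-c)^2+2u_i^2$, we get
\begin{equation}\label{ES2}
\E_{t-1}S_t\le\frac2A\sum_{i\ne j}\sqrt{p_i}+\frac43\bar u .
\end{equation}

\paragraph{Expected regret.}
Let $\omega_t=2(\sqrt t-\sqrt{t-1})\ge1/\sqrt t$ and $K=\sqrt\kappa+2/\sqrt\kappa$. We have $P_t=\sqrt\kappa\,\omega_t\sum_{i\ne j}\sqrt{p_i}$. Lemma~\ref{lem:ftrl}, \eqref{bias2} and \eqref{ES2} give
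\[
\E\sum_{t\le T}r_t\le\E\sum_{t\le T}\Big(K\omega_t\sum_{i\ne j}\sqrt{p_{t,i}}+3\min\Big\{\frac{d\kappa}t,\frac12\sqrt{\frac{d\kappa}t}\Big\}\Big).
\]
The right side is at most $2K\sqrt{dT}+3\sqrt{\kappa dT}\le6\sqrt{\kappa dT}$.

On a stochastic instance with a unique optimal arm, use $K\omega_t\sqrt{p_i}\le\Delta_ip_i/2+K^2\omega_t^2/(2\Delta_i)$. Since $K^2\le\kappa+5$ and $\sum_{t\le T}\omega_t^2\le5+\log T$, rearranging gives
\[
\E R_T\le\big[(\kappa+5)H+6\kappa d\big](5+\log T),
\]
which is the stated bound.

\paragraph{One exponential moment.}
On any stochastic instance, define for this proof
\[
W_t=R_t+Y_t+\sqrt{\kappa d(t+1)},\qquad \theta=2q/W_{t-1}.
\]
Here $Z_{t,i}=A/\sqrt{p_i}$, and some arm has probability at least $1/d$. Lemma~\ref{lem:ftrl}(1) and (2) therefore give $A/\sqrt{p_{i_*}}\le Y_{t-1}+\sqrt{\kappa dt}\le W_{t-1}$. Abbreviate the subscript $i_*$ to $*$. Since $q\le2\kappa$,
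\begin{equation}\label{theta}
\theta^2\le\frac{4q^2p_*}{\kappa t}\le16p_*\gamma .
\end{equation}
In particular $|\theta v_*|\le1$ and $\theta\le C_q/\sqrt t$. For $|y|\le1$ we have $e^y\le1+y+y^2/2+|y|^3/4$. Applying this and then \eqref{theta},
\begin{align*}
\E_{t-1}e^{\theta v_*}
&\le1+\theta\E_{t-1}v_*+\frac{\theta^2}{8p_*}+\frac{p_*\theta^3}{32(p_*+\gamma)^3}\\
&\le1+\theta\E_{t-1}v_*+\frac{q^2}{2\kappa t}+\frac{\theta u_*}2 .
\end{align*}
Let $\xi=S_t-\ip{p,\tl}+\Delta_{I_t}$, so that $|\xi|\le5$. We use the identity
\[
e^{\theta(v_*+\xi)}=e^{\theta v_*}+(e^{\theta\xi}-1)+(e^{\theta v_*}-1)(e^{\theta\xi}-1).
\]
The second term is at most $\theta\xi+C_q\theta^2$. The third has conditional mean at most $C_q\theta^2$, because $|e^{\theta\xi}-1|\le C_q\theta$ and $\E_{t-1}|e^{\theta v_*}-1|\le2\theta\E_{t-1}|v_*|\le\theta$. Multiplying by $e^{-\theta u_*}$, we obtain
\[
\log\E_{t-1}e^{\theta(\tl_*+\xi)}\le\theta\Big(\E_{t-1}[\tl_*+\xi]+\frac{u_*}2\Big)+\frac{q^2}{2\kappa t}+C_q\theta^2 .
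\]
By \eqref{bias2} and \eqref{ES2}, the expression in parentheses is at most $\E_{t-1}S_t+\frac32\bar u\le C_q\sqrt{d/t}$.

\paragraph{The moment recursion.}
Lemma~\ref{lem:ftrl}(3) gives $W_t-W_{t-1}\le\tl_*+\xi+C_q\sqrt{d/t}$. By concavity of the logarithm, $W_t^{2q}\le W_{t-1}^{2q}e^{\theta(W_t-W_{t-1})}$. For $q\ge1$ we have $q^2/(2\kappa)=q^2/(q+18)\le q-3/4$. Hence there is a constant $D$, depending only on $q$, such that
\[
\E_{t-1}W_t^{2q}\le W_{t-1}^{2q}\exp\Big(\frac1t\Big(q-\frac34+\frac{D\sqrt{dt}}{W_{t-1}}\Big)\Big).
\]
If $W_{t-1}\ge4D\sqrt{dt}$, the exponential factor is at most $e^{(q-1/2)/t}$. Otherwise $W_{t-1}^{2q}\le C_q(dt)^q$, and the factor is at most $1+C_q/t$ because $W_{t-1}\ge\sqrt{dt}$. Thus $M_t=\E W_t^{2q}$ satisfies
\[
M_t\le e^{(q-1/2)/t}M_{t-1}+C_qd^qt^{q-1},\qquad M_0=(\kappa d)^q .
\]
For $t\ge1$ we have $\prod_{s=t+1}^Te^{(q-1/2)/s}\le(T/t)^{q-1/2}$. Unrolling the recursion gives
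\[
\E R_T^{2q}\le M_T\le C_qd^qT^{q-1/2}\sum_{t\le T}t^{-1/2}\le C_q(dT)^q .
\]
This completes the proof. \qed

\section{Important Facts}\label{app:facts}

\begin{proof}[Proof of Lemma \ref{lem:ftrl}]
For both algorithms, $h_t(p)$ is $2\sqrt{\kappa tp}$ plus a nondecreasing concave function, and $h_t-h_{t-1}$ is nonnegative and nondecreasing. The square root has infinite slope at zero, so the minimizer in \eqref{ftrl} is interior. Item (1) is then the first-order optimality condition. Item (2) follows by taking $p$ to be a vertex in \eqref{Y}, where $\Omega_{t-1}$ vanishes.

For item (3), let $f(p)=\ip{e_j-p,\tL_t}+\Omega_t(p)$, which is maximized at $p_t$. Testing $p_t$ in the definition of $Y_{t-1}$ gives
\[
f(p_t)-Y_{t-1}\le\Omega_t(p_t)-\Omega_{t-1}(p_t)\le P_t .
\]
Moreover $Y_t=f(p_t)+\tl_{t,j}-\ip{p_t,\tl_t}+S_t$, where
\[
S_t=\max_{p\in\mathcal P}\big\{\ip{p_t-p,\tl_t}-\big(f(p_t)-f(p)\big)\big\}.
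\]
Clearly $S_t\ge0$, and $S_t\le\ip{p_t,\tl_t}$ if $\tl_t\ge0$.

It remains to prove \eqref{stab}. Let $A=\sqrt{\kappa t}$ and write $p_i=p_{t,i}v_i^2$ with $v_i\ge0$. By item (1),
\[
f(p_t)-f(p)=\sum_i\big[Z_{t,i}(p_i-p_{t,i})-h_t(p_i)+h_t(p_{t,i})\big]\ge A\sum_i\sqrt{p_{t,i}}\,(1-v_i)^2 .
\]
The right side is the contribution of the square root; the other concave part of $h_t$ contributes a nonnegative amount. Subtracting $c$ from every coordinate of $\tl_t$ does not change $\ip{p_t-p,\tl_t}$. With $y_i=\sqrt{p_{t,i}}\,(\tl_{t,i}-c)/A\ge-1/2$, it follows that
\[
S_t\le A\sum_i\sqrt{p_{t,i}}\,\max_v\big\{y_i(1-v^2)-(1-v)^2\big\}
=A\sum_i\sqrt{p_{t,i}}\,\frac{y_i^2}{1+y_i}
\le2A\sum_i\sqrt{p_{t,i}}\,y_i^2 .
\]
This is \eqref{stab}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:depth}]
Write $p=p_{t,i}$. By the sum rule,
\[
Z_{t,i}=2\sqrt{t/p}+2\sum_{s\le t}z_s,
\]
where $z_s$ is a supergradient of $g_s$ at $p$. As $g_s$ is concave, nonnegative and nondecreasing, $0\le z_s\le g_s(p)/p$. This gives the lower bound on $Z_{t,i}$. For an arm $k$ with $p_{t,k}\ge1/d$, the same formula gives
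\[
Z_{t,k}\le2\sqrt{dt}+2\sum_{s\le t}\sqrt{d/s}\le6\sqrt{dt}.
\]
Hence $Z_{t,i}=Z_{t,k}+\tL_{t,i}-\tL_{t,k}\le\uL_{t,i}+6\sqrt{dt}$.

For the second claim let $w=Z_{t,i}$, so that $\sum_sz_s<w/2$. The interval $[t/2,t]$ contains at least $t/2$ integers. One of them, say $s$, therefore has $z_s<w/t\le w/s$.

We show that $g_s(p)\ge\lambda_s(w)$. Suppose not. By continuity there is $p'>p$ with $g_s(p')<\lambda_s(w)$. Since $\lambda_s$ is nonincreasing, the infimum defining $g_s(p')$ may be restricted to $x>w$. This gives
\[
g_s(p')\ge g_s(p)+(p'-p)w/s,
\]
which forces $z_s\ge w/s$, a contradiction.

Finally, (T2) and (T1) give $\lambda_s(x)\le\sqrt{t/s}\,\lambda_t(x\sqrt{t/s})\le2\lambda_t(x)$. Together with $px/s\le2px/t$, this shows that $g_s\le2g_t$. Therefore
\[
2\gamma_{t,i}=2g_t(p)\ge g_s(p)\ge\lambda_s(w)\ge\lambda_t(w). \qedhere
\]
\end{proof}

\end{document}
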